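\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\T}{^{\intercal}}

\title{A Short Proof of the Phase Transition in the Price of Fragmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dividing a city's riders among several Mobility-on-Demand platforms can raise the cost of repositioning empty vehicles. S\'ejourn\'e, Samaranayake and Banerjee found that this extra cost undergoes a phase transition when the market size $\theta$ is large. We derive the transition, for any number of firms and any market shares, from one inequality whose proof takes a few lines. As in their work, demand fluctuations are centered and have mean size $\OO(\sqrt\theta)$. Set aside a linear term, which vanishes for homogeneous shares. If every firm's mean demand has a unique optimal dual solution, the remaining cost is controlled by the tails of the fluctuations, and is exponentially small under binomial splitting. If some firm has two optimal dual solutions that its fluctuations distinguish at scale $\sqrt\theta$, the remaining cost is $\Theta(\sqrt\theta)$. The original statements need three corrections, which we make and justify by counterexamples.
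\end{abstract}

\section{Introduction}

A Mobility-on-Demand (MoD) platform must keep moving empty vehicles from the places where trips end to the places where they begin. When several platforms operate in one city, one of them may be sending empty vehicles east while another sends them west. A single operator would have avoided both journeys.

S\'ejourn\'e, Samaranayake and Banerjee~\cite{SSB} call the expected excess cost the \emph{Price of Fragmentation} (PoF). They scale demand by a factor $\theta$, split it at random, and identify two regimes, separated by dual degeneracy of the rebalancing linear program (LP). In their basic binomial model, the PoF vanishes in one regime and grows like $\sqrt\theta$ in the other. Our aim is to give a simpler proof of this phase transition, which is the main result of their paper.

\subsection{Summary of our Results}

The transition is stated in~\cite{SSB} as Theorems 4.2 and 4.3 for homogeneous market shares, as Theorem 4.4 for heterogeneous shares, and in Appendix A for many firms (we use the numbering of the arXiv version). We deduce all of these, with the corrections listed below, from Lemma~\ref{lem:main}.

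The original upper bounds separate the event that demand stays near its mean from the event that it escapes. On the first event, the possible optimal dual corners are listed and compared. On the second, the random optimal corners are handled by H\"older's inequality, a conditional expectation and a union bound. The argument is adapted to each regime, to ties among more than two corners, and to heterogeneous shares.

We instead \emph{clip} each coordinate of a firm's demand to a box on which one dual solution is optimal. The cost is linear on the box, and each clipped passenger adds at most one round trip to this linear cost. The resulting bound holds for every realization and is a sum of one term per edge. A box of positive radius gives the first regime, and a box of radius zero gives the upper bound in the second. We never split into events, condition, take a union bound or enumerate corners. The only outside result needed for the two theorems is LP duality.

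Read literally, the statements in~\cite{SSB} fail in three ways, each visible with two stations (Section~\ref{sec:two}). We correct them as follows.
\begin{itemize}
\item For fluctuations with tail $\OO(f(t))$, the bound $\OO(\theta f(\sqrt\theta))$ becomes $\OO(\theta f(\delta\sqrt\theta))$ for a constant $\delta>0$. This constant appears in the original proof until its last step.
\item That bound needs no assumption on $f$ if the firms' demands are nonnegative and add up to the given total. Otherwise we assume $\int_t^\infty f=\OO(tf(t))$. We also give a bound that needs neither assumption.
\item Square-root growth requires fluctuations that distinguish two of the tied dual solutions.
\end{itemize}
The decay rates that~\cite{SSB} deduces from its theorems for binomial and Poisson demand are unaffected. So is the square-root growth for binomial splitting of a connected demand pattern.

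\subsection{Related Work}

The model and the phase transition are due to~\cite{SSB}. Our lower bound also uses their idea of comparing two optimal dual corners, so the simplification lies in the upper bounds and in treating all cases together. Later work measures the cost of fragmentation on trip data~\cite{Kondor,ZGZ}. We know of no later simplification of the proof.

Related phenomena are well known for random optimization problems. The directional delta method gives limit laws for optimal values~\cite{Shapiro}, including transport costs on finite spaces~\cite{SM}; see~\cite[Section 10.3]{Peyre} for the resulting bias. That route needs a limit law for the noise and uniform integrability, and in the non-degenerate case it yields only $o(\sqrt\theta)$. Kleywegt, Shapiro and Homem-de-Mello~\cite{KSH} bound the probability that sampling selects a suboptimal solution, using large deviations and a union bound over candidates. Vera and Banerjee~\cite[Proposition 1]{VB} give a square-root lower bound for dual-degenerate packing LPs under a central limit hypothesis.

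Finally, our ingredients are classical. Subtracting a supporting linear function is the usual proof of Jensen's inequality. Clipping is a coordinatewise way of bounding a Lipschitz function by the distance to a set on which it vanishes. Our contribution is to observe that these two steps give all the upper bounds needed here.

\section{Setting and Preliminaries}

\subsection{Basic setting}

\noindent\textbf{Network Model}: Let $V$ be a finite set of stations and $E$ the set of ordered pairs of distinct stations. An edge $e=(i,j)$ has travel time $\tau_{ij}\ge0$ and \emph{round-trip time} $w_e=\tau_{ij}+\tau_{ji}$. We write $s^+=\max\{s,0\}$.

\medskip
\noindent\textbf{Supply and Rebalancing}: The rebalancing cost of a demand vector $x\in\RR^E$ is
\[
RC(x)=\min\Big\{\tau\T y:\ y\ge0,\ \ \sum_j(y_{ij}-y_{ji})=\sum_j(x_{ji}-x_{ij})\ \ \forall i\in V\Big\}.
\]
This LP is feasible and bounded, so its value equals that of its dual. The dual maximizes $\sum_{(i,j)}(a_j-a_i)x_{ij}$ over potentials $a\in\RR^V$ with $a_i-a_j\le\tau_{ij}$ on every edge. We record a feasible potential by its differences $\alpha_{ij}=a_j-a_i$, which lie in $[-\tau_{ij},\tau_{ji}]$. These vectors form a polytope $P\subset\RR^E$, and
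\begin{equation}\label{eq:dual}
RC(x)=\max_{\eta\in P}\eta\T x,\qquad\qquad |\eta_e-\beta_e|\le w_e\quad\text{for all }\eta,\beta\in P,\ e\in E.
\end{equation}
In particular, multiplying $x$ by $\theta>0$ multiplies $RC(x)$ by $\theta$ and preserves the optimal dual solutions.

\medskip
\noindent\textbf{Degeneracy}: A demand vector $m$ is \emph{degenerate} if two distinct corners of $P$ are optimal at $m$. The hypotheses of~\cite{SSB} are phrased through the cones $C_\beta=\{x:RC(x)=\beta\T x\}$. The two descriptions agree: if the corner $\beta$ is optimal at $m$, then $m$ is interior to $C_\beta$ exactly when $m$ is non-degenerate. Indeed, strict inequalities against the finitely many other corners persist near $m$, while a tie with $\alpha\ne\beta$ gives $m+\varepsilon(\alpha-\beta)\notin C_\beta$ for all $\varepsilon>0$.\footnote{Interiors may equally be taken among net-inflow vectors, since the linear map from $\RR^E$ onto the zero-sum vectors of $\RR^V$ is continuous and open.}

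\subsection{The Price of Fragmentation}

Fix a demand vector $\Lambda\in\RR^E_{\ge0}$ and firms $k=1,\dots,K$. Firm $k$ has share $\rho^k_e\ge0$ of edge $e$, where $\sum_k\rho^k_e=1$, and we put $m^k_e=\rho^k_e\Lambda_e$. Shares are \emph{homogeneous} if they do not depend on $e$. Throughout, the demand of firm $k$ at scale $\theta\in\{1,2,\dots\}$ satisfies
\begin{equation}\label{eq:model}
X^k=\theta m^k+\sqrt\theta\,Z^k,\qquad \EE Z^k=0,\qquad \sup_\theta\EE\|Z^k\|_1<\infty .
\end{equation}
For a fixed $Z^k$, this is the hypothesis of~\cite{SSB}. We allow the law of $Z^k$ to depend on $\theta$, as it does in their binomial model, and all tail bounds are understood to be uniform in $\theta$. No independence is assumed.

\begin{definition}[\textbf{Price of Fragmentation}~\cite{SSB}]
The PoF at scale $\theta$ is
\[
\gamma^\theta=\sum_k\EE\, RC(X^k)-RC(\theta\Lambda).
\]
\end{definition}

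Let $L=\sum_kRC(m^k)-RC(\Lambda)$, which is zero for homogeneous shares. Then
\begin{equation}\label{eq:sum}
\gamma^\theta-L\theta=\sum_k\big(\EE\, RC(X^k)-\theta RC(m^k)\big),
\end{equation}
so it suffices to study one firm at a time.

We call the split \emph{proper} if $X^k\ge0$ and $\sum_kX^k=\theta\Lambda$. Any actual division of $\theta\Lambda$ passengers is proper, but a Gaussian approximation is not. The main example is the \emph{binomial split}: $K=2$, $\Lambda$ is integral, the $X^1_e\sim\mathrm{Binomial}(\theta\Lambda_e,\rho^1_e)$ are independent, and $X^2=\theta\Lambda-X^1$. Hoeffding's inequality~\cite{Hoeffding} says that a binomial variable with $N\ge1$ trials differs from its mean by more than $s>0$ with probability at most $2\exp(-2s^2/N)$. For the binomial split we therefore have $Z^k_e=0$ if $\Lambda_e=0$, and otherwise
\begin{equation}\label{eq:hoeffding}
\PP[|Z^k_e|>t]\le2\exp(-2t^2/\Lambda_e).
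\end{equation}

\section{Warm up: Two Stations}\label{sec:two}

The smallest network suggests the form of the general bound and shows why the corrections are needed. The proofs in Section~\ref{sec:general} do not depend on it.

Take two stations with round-trip time $w>0$, demands $\Lambda_{12}=\lambda\ge\mu=\Lambda_{21}$, and two firms with all shares equal to $1/2$. Then
\begin{equation}\label{eq:two}
RC(x)=\tau_{21}(x_{12}-x_{21})+w\,(x_{21}-x_{12})^+,
\end{equation}
and $\Lambda$ is degenerate exactly when $\lambda=\mu$.

\begin{proposition}\label{prop:two}
In this network:
\begin{itemize}
\item[(a)] If $Z^1=-Z^2=(W,-W)$ for a centered integrable variable $W$, then
\[
\gamma^\theta=2w\sqrt\theta\;\EE\big(|W|-\delta\sqrt\theta\big)^+,\qquad\text{where }\delta=(\lambda-\mu)/4.
\]
\item[(b)] If $(\lambda,\mu)=(2,1)$ and the split is binomial, then $\gamma^\theta=\Omega\big(\theta^{-1/2}(27/32)^\theta\big)$.
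\end{itemize}
\end{proposition}

The calculations are in Appendix~\ref{app}. Part (a) describes both regimes with one formula: the PoF is proportional to the expected overshoot of the noise beyond a margin, and degeneracy means that the margin is zero. We also obtain three counterexamples to the printed statements.
\begin{itemize}
\item \emph{The constant inside $f$ is needed.} In (b), inequality~\eqref{eq:hoeffding} allows $f(t)=\exp(-t^2)$. Since $27/32>\exp(-1)$, the PoF is not $\OO(\theta f(\sqrt\theta))$.
\item \emph{Improper splits need a condition on $f$.} In (a), let $\lambda>\mu$ and let $W$ be symmetric with $\PP[|W|>t]=f(t)=1/(t\log^2t)$ for $t\ge3$. Then $\EE(|W|-s)^+=1/\log s$ for $s\ge3$, so $\gamma^\theta=\Theta(\sqrt\theta/\log\theta)$. However, $\theta f(c\sqrt\theta)=\Theta(\sqrt\theta/\log^2\theta)$ for every $c>0$.
\item \emph{Degeneracy alone does not force growth.} In (a), taking $\lambda=\mu$ and $W=0$ gives $\gamma^\theta=0$.
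\end{itemize}

\section{The General Network Setting}\label{sec:general}

We now show that in any network, a firm's excess cost is bounded by a sum of such overshoots, one for each edge.

\begin{lemma}\label{lem:main}
Let $X=\theta m+\sqrt\theta Z$, where $Z$ is centered and integrable, and let $\delta\ge0$. Suppose that $\alpha\in P$ is optimal at $m$, and that $\beta\in P$ is optimal at every $x$ with $\|x-m\|_\infty\le\delta$. Then
\[
\frac{\sqrt\theta}{2}\,\EE\big|(\alpha-\beta)\T Z\big|
\ \le\ \EE\, RC(X)-\theta RC(m)\ \le\
\sqrt\theta\sum_{e}w_e\,\EE\big(|Z_e|-\delta\sqrt\theta\big)^+ .
\]
\end{lemma}

\begin{proof}
Since $\EE\,\beta\T X=\theta RC(m)$, the middle term equals $\EE\max_{\eta\in P}(\eta-\beta)\T X$.

For the lower bound, take $\eta\in\{\alpha,\beta\}$. As $(\alpha-\beta)\T m=0$, the maximum is at least $\sqrt\theta\,((\alpha-\beta)\T Z)^+$, and a centered variable $W$ has $\EE W^+=\frac12\EE|W|$.

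For the upper bound, clip each coordinate of $Z$ to $[-\delta\sqrt\theta,\delta\sqrt\theta]$, and call the result $\bar Z$. Then $\beta$ is optimal at $m+\bar Z/\sqrt\theta$, and hence at $\bar X=\theta m+\sqrt\theta\bar Z$. Using this and then~\eqref{eq:dual}, we get for every $\eta\in P$
\[
(\eta-\beta)\T X\ \le\ (\eta-\beta)\T(X-\bar X)\ \le\ \sqrt\theta\sum_ew_e\big(|Z_e|-\delta\sqrt\theta\big)^+ .\qedhere
\]
\end{proof}

The two regimes correspond to $\delta>0$ and $\delta=0$.

\begin{theorem}[\textbf{Fragmentation-resilient regime}]\label{thm:res}
In the model~\eqref{eq:model}, suppose that every $m^k$ is non-degenerate. Then there is $\delta>0$, depending only on $\tau$ and the $m^k$, such that for all $\theta$,
\begin{equation}\label{eq:res}
0\ \le\ \gamma^\theta-L\theta\ \le\ \sqrt\theta\sum_{k,e}w_e\,\EE\big(|Z^k_e|-\delta\sqrt\theta\big)^+ .
\end{equation}
Suppose in addition that:
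\begin{itemize}
\item $\PP[|Z^k_e|>t]=\OO(f(t))$ as $t\to\infty$, for all $k$ and $e$;
\item the split is proper, or $\int_t^\infty f=\OO(tf(t))$.
\end{itemize}
Then $\gamma^\theta=L\theta+\OO\big(\theta f(\delta\sqrt\theta)\big)$.
\end{theorem}

\begin{proof}
Each $m^k$ is interior to a cone $C_{\beta^k}$, so Lemma~\ref{lem:main} applies to every firm with $\alpha=\beta=\beta^k$ and a common $\delta>0$. Summing as in~\eqref{eq:sum} gives~\eqref{eq:res}. Next,
\[
\EE\big(|Z^k_e|-\delta\sqrt\theta\big)^+=\int_{\delta\sqrt\theta}^\infty\PP[|Z^k_e|>t]\,dt=\OO\big(\sqrt\theta f(\delta\sqrt\theta)\big).
\]
The last step is immediate under the condition on $f$. For a proper split it holds because the integrand is nonincreasing and vanishes for $t\ge\Lambda_e\sqrt\theta$.
\end{proof}

\begin{theorem}[\textbf{Fragmentation-affected regime}]\label{thm:aff}
In the model~\eqref{eq:model}, we always have $0\le\gamma^\theta-L\theta=\OO(\sqrt\theta)$. Suppose that for some firm $k$:
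\begin{itemize}
\item two corners $\alpha\ne\beta$ are optimal at $m^k$;
\item the fluctuations distinguish them, meaning that $\liminf_{\theta\to\infty}\EE|(\alpha-\beta)\T Z^k|>0$.
\end{itemize}
Then $\gamma^\theta=L\theta+\Theta(\sqrt\theta)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $\delta=0$. Every term of~\eqref{eq:sum} is nonnegative and $\OO(\sqrt\theta)$. Under the two hypotheses, the term of firm $k$ is $\Omega(\sqrt\theta)$.
\end{proof}

This completes the proof of the phase transition. We now check the hypotheses in the principal example of~\cite{SSB}.

\begin{corollary}\label{cor:bin}
Consider the binomial split with $0<\rho^1_e<1$ for all $e$.
\begin{itemize}
\item If $m^1$ and $m^2$ are non-degenerate, then $\gamma^\theta=L\theta+\OO(\exp(-c\theta))$ for some $c>0$.
\item If one of them is degenerate, and the edges with $\Lambda_e>0$ connect $V$ when directions are ignored, then $\gamma^\theta=L\theta+\Theta(\sqrt\theta)$.
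\end{itemize}
\end{corollary}

\begin{proof}
The split is proper, and~\eqref{eq:model} holds because $\operatorname{Var}Z^k_e\le\Lambda_e/4$. The first claim follows from Theorem~\ref{thm:res} and~\eqref{eq:hoeffding}.

For the second, let $\alpha\ne\beta$ be optimal corners at $m^k$. The vector $u=\alpha-\beta$ consists of the differences of a nonconstant potential, so by connectivity some edge has $\Lambda_e>0$ and $u_e\ne0$. Independence gives $\EE[u\T Z^k\mid Z^k_e]=u_eZ^k_e$, and therefore
\[
\EE|u\T Z^k|\ \ge\ |u_e|\,\EE|Z^k_e|\ \ge\ |u_e|\,\PP[Z^k_e>1].
\]
By the de Moivre--Laplace theorem, $Z^k_e$ converges in law to a centered normal variable of variance $\Lambda_e\rho^1_e(1-\rho^1_e)>0$. The right side thus has a positive limit, and Theorem~\ref{thm:aff} applies.
\end{proof}

Poisson demand is covered too. If $X^k_e$ is Poisson with mean $\theta m^k_e$, the inequality $\exp(s)-1-s\le s^2$ for $|s|\le1$ gives $\EE\exp(\pm Z^k_e)\le\exp(m^k_e)$. We may then take $f(t)=\exp(-t)$. For non-degenerate $m^k$, Theorem~\ref{thm:res} gives $\gamma^\theta=L\theta+\OO(\theta\exp(-\delta\sqrt\theta))$, the rate stated in~\cite{SSB}.

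\section{Insights and Extensions}

\subsection{Insights}

To recover Theorems 4.2 and 4.3 of~\cite{SSB}, take $K=2$, $Z^2=-Z^1$ and homogeneous shares $\rho$ and $1-\rho$, with $0<\rho<1$. Then $L=0$, and both $m^k$ have the same optimal corners as $\Lambda$. (If $\rho=0$, a proper split is a monopoly and $\gamma^\theta=0$.) General shares give their Theorem 4.4, and general $K$ gives their many-firm theorem. Their tail assumption $f(t)=\OO(1/t)$ is not needed.

The bound in Theorem~\ref{thm:res} takes the printed form $\OO(\theta f(\sqrt\theta))$ whenever $f(\delta t)=\OO(f(t))$. The printed form also holds if the split is proper and the $Z^k$ do not depend on $\theta$: they are then bounded, and~\eqref{eq:res} gives $\gamma^\theta=L\theta$ for all large $\theta$. Moreover, Proposition~\ref{prop:two}(a) attains the upper bound in~\eqref{eq:res} up to a factor of $2$, for every law of $W$ and every $\theta$.

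For fluctuations with a fixed law, the hypothesis added in Theorem~\ref{thm:aff} excludes only instances in which the conclusion is false:

\begin{proposition}\label{prop:converse}
In the model~\eqref{eq:model}, suppose that the laws of the $Z^k$ do not depend on $\theta$, and that no firm satisfies the two hypotheses of Theorem~\ref{thm:aff}. Then $\gamma^\theta=L\theta+o(\sqrt\theta)$.
\end{proposition}

The proof is in Appendix~\ref{app}. Theorem 4.5 of~\cite{SSB}, which tests for degeneracy through the support of an optimal flow, is a separate statement about the deterministic LP. We neither use it nor reprove it.

\subsection{Extensions}

Lemma~\ref{lem:main} uses the network only through~\eqref{eq:dual}. It therefore holds for any cost of the form $\max_{\eta\in P}\eta\T x$ with $P$ nonempty and compact, where $w_e$ is the width of $P$ in coordinate $e$. In particular, its constants do not involve the number of dual corners.

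\section{Conclusions}

Both regimes of the Price of Fragmentation follow from one estimate. A dual solution that is optimal for a firm's mean demand accounts for the linear part of its expected cost. What remains is at most one round trip for each unit of demand outside a margin around the mean. A positive margin leaves only the tails of the noise. At a degenerate demand the margin is zero, and fluctuations that distinguish the tied dual solutions cost order $\sqrt\theta$.

\appendix
\section{Proofs of Auxiliary Results}\label{app}

The two propositions proved here show that the corrections are needed. Theorems~\ref{thm:res} and~\ref{thm:aff} do not rely on them.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Summed over the two firms, the linear term of~\eqref{eq:two} has expectation $\tau_{21}\theta(\lambda-\mu)=RC(\theta\Lambda)$. Hence
\[
\gamma^\theta=w\sum_{k=1}^2\EE\big(X^k_{21}-X^k_{12}\big)^+ .
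\]
In (a), the two differences are $2\sqrt\theta(-W-\delta\sqrt\theta)$ and $2\sqrt\theta(W-\delta\sqrt\theta)$. Since $\delta\ge0$, their positive parts add up to $2\sqrt\theta(|W|-\delta\sqrt\theta)^+$.

In (b), the variable $B=X^1_{21}+(2\theta-X^1_{12})$ is $\mathrm{Binomial}(3\theta,1/2)$. Thus
\[
\gamma^\theta\ \ge\ w\,\PP[B=2\theta+1]\ =\ w\,\frac{\theta}{2\theta+1}\binom{3\theta}{\theta}8^{-\theta},
\]
and Stirling's formula gives $\binom{3\theta}{\theta}=\Theta\big(\theta^{-1/2}(27/4)^\theta\big)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Fix a firm, drop the index $k$, and let $\beta$ be an optimal corner at $m$. With $\eta$ ranging over the finitely many corners of $P$,
\[
\frac{\EE\, RC(X)-\theta RC(m)}{\sqrt\theta}=\EE\max_\eta\Big[(\eta-\beta)\T Z-\sqrt\theta\,(\beta-\eta)\T m\Big].
\]
If $\eta$ is optimal at $m$, the bracket is almost surely zero by assumption. Otherwise it tends to $-\infty$. The maximum therefore tends to zero almost surely, and it lies between $0$ and $\sum_ew_e|Z_e|$. Dominated convergence and~\eqref{eq:sum} finish the proof.
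\end{proof}

\end{document}
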